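# Counting by Digits: Exact Reuse Distances for Basic Recursive Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

The reuse distances of a program determine its miss ratio on every fully associative LRU cache. Smith, Goldfarb and Ding gave the exact multiset of reuse distances of recursive matrix multiplication, using tables and recursions obtained partly from instrumented runs. We give a short, complete proof of their theorem by direct counting, with closed forms in place of the recursions and a few misprints corrected. The matrix size $N$ is a power of two, the base case is $1\times1$, and temporaries are never freed. Operands are read left to right, and additions run in row-major order.

Summing over the reuses gives a data movement distance of $\kappa N^{3.5}+O(N^3\log N)$, where $\kappa=8.272\ldots$. This corrects their reported range of $12.82$ to $13.46$ for the coefficient.

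## 1 Introduction

On a machine with a memory hierarchy, two programs with equal operation counts can move very different amounts of data. Reuse distance describes this difference for all cache sizes at once. It is awkward to compute exactly, because it counts distinct locations, and counts from adjacent parts of a trace cannot simply be added.

The main theorem of Smith, Goldfarb and Ding [1, Theorem 2] lists every reuse distance of recursive matrix multiplication (RMM) with its multiplicity. It rests on eight lemmas, which include two block tables and two eight-term recursions. The authors obtained these by a combination of analysis and pattern extraction. Their paper omits the derivations and checks the result experimentally up to $N=256$.

This paper proves the theorem for every power of two. The main observation concerns an input element, which is reused from one sweep over a block to the next sweep over the same block. Both sweeps follow the same order, so the whole block is touched between the two uses. In the other input matrix the sweeps touch disjoint data, so those counts do add. Each count can be read from the binary digits of the indices.

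## 2 Main Contributions

For the access trace specified in Section 4, we give:

- a self-contained proof of the exact reuse distance multiset from three direct counts, with no recurrence to solve (Theorem 1);
- the exact leading coefficient of the data movement distance, which corrects [1, Theorem 4] (Theorem 2).

Section 4.5 matches our formulas to those printed in [1] and lists the misprints. All references to [1] are to its arXiv version. We do not revisit its analyses of loop-based multiplication or Strassen's algorithm.

## 3 Background and Motivation

### 3.1 Locality Concepts

A *reuse* is a pair of consecutive accesses to one location. Its *window* is the part of the trace from the first of these accesses to the second, inclusive. Its *reuse distance* is the number of distinct locations in the window.

Each matrix element is one location. A fully associative LRU cache that holds $M$ locations and starts empty misses exactly on first accesses and on reuses of distance greater than $M$ [2].

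### 3.2 Data Movement Distance

The *data movement distance* (DMD) of a trace is the sum of $\sqrt d$ over its reuse distances $d$ [1, 3]. As in the calculations of [1], first accesses are not charged.

## 4 Recursive Matrix Multiplication Miss Ratio Analysis

Following [1], we treat temporaries and inputs separately. We count three things:

1. the locations touched between the write and the read of a temporary;
2. the temporaries touched between two leaves of the recursion;
3. the inputs touched before a given leaf.

The program is as follows, with all indices starting at zero.

```
rmm(A, B):                         # n x n operands
    allocate a fresh n x n matrix C
    if n = 1:
        read A; read B; write C
    else for (a,b) = (0,0), (0,1), (1,0), (1,1):
        P = rmm(A_a0, B_0b)
        Q = rmm(A_a1, B_1b)
        for (r,c) in row-major order:
            read P[r,c]; read Q[r,c]; write C_ab[r,c]
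    return C
```

Matrices and quadrants are passed by reference, only the displayed reads and writes are accesses, and nothing is freed. The order of scalar accesses is implicit in [1]. The order above is one that reproduces its tables.

An *$n$-call* multiplies $n\times n$ matrices, and a *leaf* is a $1$-call. Iteration $(a,b)$ of a call is its *group* number $2a+b$, consisting of two children and one addition. The root has size $N$, and $m$ ranges over $1,2,4,\dots,N/2$. There are $N^3/m^3$ calls of size $m$.

### 4.1 Temporaries

The *temporaries* of a call are the entries of its own result and of its descendants' results. An $n$-call has

$$T_n=n^3+\frac{n^3}{2}+\dots+n^2=2n^3-n^2$$

of them. Each is written once and then read once, except that the root's result is never read.

**Lemma 1 (Reuse of a temporary).** *Let $P,Q$ be the $m\times m$ operands of an addition, and put $p=mr+c$. The reuse distances of $P[r,c]$ and $Q[r,c]$ are, respectively,*

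$$DT_{1,m}(r,c)=S+T_m+2m^2+p,\qquad DT_{2,m}(r,c)=S+2p+1 .$$

*Here $S=1$ if $m=1$. If $m=2h$, write $r=ah+r'$ and $c=bh+c'$ with $0\le r',c'<h$, and put $q=2a+b$. Then*

$$S=2(3-q)T_h+e_qh^2+2(h^2-1-hr'-c')+\bigl(m^2-bh(h-1-r')\bigr),$$

*where $(e_0,e_1,e_2,e_3)=(8,6,4,0)$.*

*Proof.* Let $X$ be $P$ or $Q$. We first show that the window of $X[r,c]$ contains $S$ of the inputs and temporaries of the call that produces $X$. For $m=1$ it contains only $X$. Otherwise $X[r,c]$ is written in group $q$ of that call, and the four terms of $S$ count the following.

- The temporaries of the $2(3-q)$ children still to run.
- The inputs of those children, which fill $e_q$ of the eight input quadrants.
- The operands that the current addition has yet to read.
- The entries of $X$, except those written before $X[r,c]$ and read after it. Since $X$ is written by quadrants and read by rows, exceptions occur only when $b=1$. They are the last $h-1-r'$ rows of the quadrant to the left.

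Now count the other locations. In both cases the window contains the first $p$ sums written by the addition of $P$ and $Q$. If $X=P$, it also contains the whole call producing $Q$, which has $T_m+2m^2$ further locations. If $X=Q$, it also contains $p+1$ entries of $P$. ∎

### 4.2 Matrices A and B

Label a leaf $(i,j,k)$ if it multiplies $A[i,k]$ by $B[k,j]$. Coordinates are relative to the call under discussion. Write $x_\ell$ for bit $\ell$ of $x$, and let

$$\langle x\rangle=\sum_\ell x_\ell4^\ell$$

be the binary digits of $x$ read in base four.

On the way to $(i,j,k)$, the ancestor of size $2^{\ell+1}$ enters its child number $4i_\ell+2j_\ell+k_\ell$. Hence the position of this leaf in execution order is

$$\sum_\ell(4i_\ell+2j_\ell+k_\ell)\,8^\ell. \tag{1}$$

This is a sum of three increasing functions, one of each coordinate.

In particular, successive reads of $A[i,k]$ occur at $(i,j-1,k)$ and $(i,j,k)$. If $m$ is the largest power of two dividing $j$, these leaves lie in one $2m$-call, where their middle coordinates are $m-1$ and $m$. The same argument applies to $B$ and the first coordinate. Thus the input reuses are exactly the following, taken once for each $2m$-call and each entry of its operands:

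$$
\begin{aligned}
A[i,k]&:\quad\text{from } u=(i,m-1,k)\ \text{ to }\ v=(i,m,k),\\
B[k,j]&:\quad\text{from } u=(m-1,j,k)\ \text{ to }\ v=(m,j,k).
\end{aligned}\tag{2}
$$

**Lemma 2 (Temporaries between leaves).** *Put $\sigma(i,j,k)=\sum_\ell(4i_\ell+2j_\ell+k_\ell)T_{2^\ell}$. In a $2m$-call, let $u=(i,j,k)$ lie in group $q$ and let $v=(i',j',k')$ lie in a later group. The number of temporaries touched from the start of $u$ to the start of $v$ is*

$$\sigma(v)-\sigma(u)+2\langle i'\rangle+\langle j'\rangle+\langle k\rangle-qm^2 .$$

*Proof.* Consider only the temporaries of this call. When $v$ starts, the finished children of its ancestors have written $\sigma(v)$ of them. Its ancestor of size $2^{\ell+1}$ has also written $2i'_\ell+j'_\ell$ quadrants of $4^\ell$ entries each. So $\sigma(v)+2\langle i'\rangle+\langle j'\rangle$ temporaries have been written. Two kinds of these are not touched in the interval.

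The first kind were read before $u$. They are the temporaries of the finished children of the ancestors of $u$, apart from one waiting operand $P$ of $4^\ell$ entries for each $\ell$ with $k_\ell=1$. There are $\sigma(u)-\langle k\rangle$ of them.

The second kind were written before $u$ and are still unread at $v$. By the end of group $q$, everything written has been read except the call's own result. So these are its first $q$ quadrants, with $qm^2$ entries. Subtracting both counts proves the lemma. ∎

Let $I(\cdot)$ denote an indicator. Define $H_\lambda(0,k)=\langle k\rangle$, and for $x>0$ define

$$H_\lambda(x,k)=s^2\bigl(\langle\lfloor k/s\rfloor\rangle+\lambda\bigr),$$

where $s$ is the least power of two greater than $x$.

**Lemma 3 (Inputs before a leaf).** *In any call, the leaves strictly before $(x,0,k)$ read $H_1(x,k)$ distinct entries of $B$. The leaves strictly before $(0,x,k)$ read $H_{1/2}(x,k)$ distinct entries of $A$. In either case, including the leaf itself adds $I(x=0)$.*

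*Proof.* Take $s$ as above, with $s=1$ when $x=0$, and consider the $s$-call containing the leaf. It is preceded by one finished $2^\ell$-call for each $\ell$ with $2^\ell\ge s$ and $k_\ell=1$. These calls and the $s$-call have disjoint ranges of the third coordinate, and hence disjoint inputs. The finished calls therefore contribute $s^2\langle\lfloor k/s\rfloor\rangle$ entries of each matrix.

If $x=0$, the $s$-call is the leaf itself and we are done. Otherwise $s/2\le x<s$. The leaf $(x,0,k)$ is in group 2 of the $s$-call, and groups 0 and 1 have already read all $s^2$ entries of its $B$ operand. The leaf $(0,x,k)$ is in group 1, which uses the same $s^2/2$ entries of $A$ that group 0 has already read. ∎

We now apply these two counts to (2). Put

$$\Delta_m=T_m-\sum_{2^\ell<m}T_{2^\ell}=\frac{12m^3+2}{7}-\frac{2m^2+1}{3}.$$

**Lemma 4 (Reuse of an input).** *The two reuses in (2) have distances $F_m(i\bmod m,k)$ and $G_m(k,j)$, where*

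$$
\begin{aligned}
F_m(i,k)={}&2\Delta_m+m^2+2\langle i\rangle+\langle k\rangle\\
&+2m^2+H_1(i,k)+H_1(m-1-i,\,2m-1-k)+I(i=m-1),\\[4pt]
G_m(k,j)={}&4\Delta_m+2m^2+\langle j\bmod m\rangle+\langle k\rangle\\
&+4m^2+H_{1/2}(j,k)+H_{1/2}(2m-1-j,\,2m-1-k)+I(j=0).
\end{aligned}
$$

*In each formula, the first line counts temporaries and the second counts inputs.*

*Proof.* A leaf writes only after both of its reads, so Lemma 2 counts the temporaries in the window. For $A$, substitute $\sigma(v)-\sigma(u)=2\Delta_m$ and $q=2\lfloor i/m\rfloor$. For $B$, substitute $\sigma(v)-\sigma(u)=4\Delta_m$ and $q=\lfloor j/m\rfloor$. Since $\langle m\rangle=m^2$, this gives the first lines.

*Matrix A.* Groups 2 and 3 repeat groups 0 and 1 on the other half of $A$, so assume $i<m$. The window is a suffix of group 0 followed by a prefix of group 1. These groups read the same $2m^2$ entries of $A$ and disjoint halves of $B$.

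Every one of the shared entries $A[i',k']$ occurs in the window. Indeed, by (1), either $(i',m-1,k')$ is at or after $u$, or $(i',m,k')$ is before $v$.

To count the entries of $B$, note that the read of $B$ at $u$ is inside the window and the one at $v$ is outside. Subtracting $m$ from the middle coordinate maps the prefix to the leaves strictly before $(i,0,k)$. Complementing the bits of all three coordinates in the $m\times m\times2m$ box of group 0 reverses the order (1). It maps the suffix to the leaves up to and including $(m-1-i,0,2m-1-k)$. Both maps merely rename input entries, so Lemma 3 gives the remaining terms.

*Matrix B.* The window is a suffix of groups 0–1 followed by a prefix of groups 2–3. These halves of the call read the same $4m^2$ entries of $B$ and disjoint halves of $A$. Every $B[k',j']$ occurs, since either $(m-1,j',k')$ is at or after $u$, or $(m,j',k')$ is before $v$.

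This time the read of $A$ at $u$ is outside the window and the one at $v$ is inside. Subtracting $m$ from the first coordinate maps the prefix to the leaves up to and including $(0,j,k)$. Complementing in the $m\times2m\times2m$ box maps the suffix to the leaves strictly before $(0,2m-1-j,2m-1-k)$. Lemma 3 again gives the remaining terms. ∎

### 4.3 Final Distribution

**Theorem 1 (Reuse Distance Multiset; [1, Theorem 2], with misprints corrected).** *Let $N$ be a power of two. The multiset of reuse distances of the program above on $N\times N$ matrices is the union, over $m=1,2,4,\dots,N/2$, of the following families.*

| Distance | Indices | Copies for each index pair |
|---|---|---|
| $DT_{1,m}(r,c)$ | $0\le r,c<m$ | $N^3/(2m^3)$ |
| $DT_{2,m}(r,c)$ | $0\le r,c<m$ | $N^3/(2m^3)$ |
| $F_m(i,k)$ | $0\le i<m,\ \ 0\le k<2m$ | $N^3/(4m^3)$ |
| $G_m(k,j)$ | $0\le k,j<2m$ | $N^3/(8m^3)$ |

*Proof.* Half of the $N^3/m^3$ calls of size $m$ produce a $P$ and half produce a $Q$, so Lemma 1 gives the first two rows. There are $N^3/(8m^3)$ calls of size $2m$. By (2) and Lemma 4, each contributes every $F_m(i,k)$ twice and every $G_m(k,j)$ once. There are no other reuses. ∎

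### 4.4 Algorithmic Form

Level $m$ supplies $8m^2$ pairs of a distance and a multiplicity. After tabulating $\langle x\rangle$ and $s$ for $x<N$, we can list all the pairs in $O(N^2)$ arithmetic operations. The trace has $3T_N$ accesses to $T_N+2N^2$ locations, so its LRU miss ratio, including cold misses, is

$$MR(M)=\frac{T_N+2N^2+\#\{\text{reuses of distance}>M\}}{3T_N}.$$

### 4.5 Verification

The proof is complete. This subsection checks that Theorem 1 is the statement of [1], whose indices start at one. The multiplicities agree. The union in [1] should stop at level $N/2$, since its multiplicities at level $N$ are fractions.

**Lemmas 2 and 3 of [1].** Read the undefined symbol $D_m$ as $T_m+2m^2$, and the unbalanced expression for $d_1$ as $2D_m-2T_h+2(h^2-1)$. Our formulas are affine on each quadrant, and substitution gives the following values.

| | At $(0,0)$ | At $(0,h)$ | Decrease $h$ rows lower (left; right) | Row step | Column step |
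|---|---|---|---|---|---|
| $DT_1$ | $d_1$ | $d_2-h^2+h$ | $m^3-m^2/2$; $\ m^3$ | $bh$ | $-1$ |
| $DT_2$ | $d_3$ | $d_4$ | $m^3-m^2$; $\ m^3-m^2/2$ | $(2+b)h$ | $0$ |

These are the printed tables, with $-n/2-1$ in the last column of the first table corrected to $-(n/2-1)$.

**Lemmas 5 and 7 of [1].** These are the first lines of $F_m$ and $G_m$, except that the last sum in Lemma 5 needs a factor of 2. For example, take $m=2$ and the entry $A[1,0]$. Its window contains 6 temporaries of the first child, 12 of the second, 4 sums and 6 temporaries of the third child. The total is 28, while the printed formula gives 27.

**Lemmas 6 and 8 of [1].** For a power of two $w$ with $x<w\le k<2w$, the definition of $H$ gives

$$H_\lambda(x,k)=w^2+H_\lambda(x,k-w). \tag{3}$$

So the second line of $F_m$ depends on $k$ only modulo $m$. For $m\ge2$ and $k<m$, it equals $4m^2+f'$. The second line of $G_m$ equals $6m^2+g'$. Here

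$$
f'=\begin{cases}H_1(i,k),&i<m/2,\\ H_1(m-1-i,m-1-k)+I(i=m-1),&i\ge m/2,\end{cases}
$$

$$
g'=\begin{cases}H_{1/2}(j,k)+I(j=0),&j<m,\\ H_{1/2}(2m-1-j,2m-1-k),&j\ge m.\end{cases}
$$

These give the printed base matrices at $m=2$ and $m=1$, respectively. In each printed recursion, the four constant cases follow from the definition of $H$, and the four recursive cases follow from (3). Lemma 6 of [1] should add $4N^2$ only once and should recurse on $f'_{A,B}$.

**A small case.** For $N=2$, the theorem gives four copies each of 2 and 4, two each of 7 and 8, three of 13 and one of 15. This agrees with the 36-access trace written out by hand.

## 5 Data Movement Distance Analysis

**Theorem 2 (Recursive Matrix Multiplication DMD).** *For the program of Section 4, with $N\ge2$ a power of two and first accesses uncharged,*

$$DMD=\kappa N^{7/2}+O(N^3\log N),$$

*where*

$$\kappa=\frac{1+\sqrt2}{2}\left(\sqrt{\frac{24}{7}}+\sqrt{\frac{48}{7}}+\frac14\sum_{t=0}^{7}\sqrt{\frac t2}\right)=8.272\ldots$$

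*Proof.* Each of the four families in Theorem 1 has $N^3/(2m)$ members at level $m$. For $m\ge2$, their values are, up to a uniform error $O(m^2)$,

$$DT_1:\ \frac{7-q}{2}m^3,\qquad DT_2:\ \frac{3-q}{2}m^3,\qquad F:\ \frac{24}{7}m^3,\qquad G:\ \frac{48}{7}m^3 .$$

The quadrants $q=0,1,2,3$ occur equally often. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, using these values changes each square root by $O(m)$.

Let $\beta$ be the expression in parentheses in $\kappa$. Level $m$ then contributes $\tfrac12\beta N^3\sqrt m+O(N^3)$, and this estimate also holds trivially for $m=1$. There are $\log_2N$ levels, and $\sum_m\sqrt m=(1+\sqrt2)(\sqrt N-1)$. ∎

This confirms the exponent in [1, Theorem 4]. It also shows that the range stated there for the coefficient, $12.82$ to $13.46$, is incorrect for this trace: the upper bound holds, but the lower bound does not.

The difference arises mainly in the summation in [1, Section 5.5], which departs from the multiplicities of that paper's own Theorem 2. It counts the reuses of temporaries twice and uses $Nm$ reuses per input matrix at level $m$ in place of $N^3/(2m)$. It also includes a level $m=N$.

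## 6 Related Work

The closest work is [1]. The theorem, its four families of reuses, and the division of a window into temporaries and inputs all come from that paper. Its formulas for the temporaries in an input window already contain sums over binary digits. It refers to a longer derivation at an anonymized address, which we have not seen, and we know of no other proof. Our contribution is the counting argument, including the single function $H$ that replaces both recursions.

Reuse distance is the LRU stack distance of Mattson et al. [2], and the DMD framework used here is that of Ding and Smith [3]. Frigo et al. [4] analyzed the asymptotic cache complexity of recursive multiplication. Order (1) is Morton order, and $\langle x\rangle$ is a dilated integer. Both are standard tools for recursive array layouts; see Raman and Wise [5].

Hanlon et al. [6] used binary expansions to study the misses of matrix multiplication under bit-interleaved layouts in direct-mapped and set-associative caches. Chatterjee et al. [7] gave an exact cache analysis of loop nests. More recently, Zhu et al. [8] derived symbolic miss ratios for affine loops through a working-set approximation to LRU. These two methods concern loop programs, whereas RMM is recursive and allocates at every call.

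## 7 Conclusion

For basic RMM on power-of-two matrices, with the stated access order and no freeing, the full reuse distance distribution follows from three counts. One follows a temporary from its write to its read. The other two read the contents of an input window from the binary digits of its endpoints. Together they prove the theorem of Smith, Goldfarb and Ding in closed form and determine the leading coefficient of the algorithm's data movement distance.
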